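# A Sharp Threshold for Learning Householder Dictionaries in Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dash and Siripuram recover one Householder matrix from two binary samples by exhaustive search, and suggest that sample complexity lower bounds should be sought for polynomial-time learners. We study data $Y=VX$, where $V$ is a product of $m$ Householder matrices in dimension $n$ and $X$ has $p$ independent columns. We ask two questions: 1) how few samples suffice in polynomial time, and 2) where does the problem become hard? Both are governed by the inequality $1/n+1/p<1/m$. For 1), when it holds, lattice reduction recovers $V$ and an arbitrary rational $X$ under a Diophantine condition, which a tiny random perturbation of the reflectors ensures. This covers every $m<n/2$, and uses the optimal $(1+o(1))m$ samples when $m=o(n)$. For 2), as soon as the inequality fails, the problem is NP-hard under randomized reductions. This holds under the same Diophantine condition, with exact data and coefficients in $\{-5,\dots,5\}$.

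## 1 Introduction and Related work

In orthogonal dictionary learning one observes $Y\in\mathbb R^{n\times p}$ and seeks an orthogonal dictionary $V$ and a structured coefficient matrix $X$ with $Y=VX$. Guarantees for general $V$ assume random sparse coefficients and use at least $n$ samples, that is, columns of $Y$ [5, 6]. Rusu, González-Prelcic and Heath [4] proposed taking $V$ to be a product of $m=O(\log n)$ Householder matrices $I-2uu^\top/\|u\|^2$, which is cheap to store and to apply.

For $m=1$, Dash and Siripuram estimate $V$ in polynomial time from $O(\log n)$ random samples [2, 3]. They also recover it exactly from two binary samples, by a search through $2^n$ candidates [1, 2]. For $m>1$, the methods of [3, 4] have no recovery guarantee. The paper [1] ends by observing that informative lower bounds on the number of samples must take running time into account. This suggests two questions.

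1. *Sample complexity in polynomial time:* How many samples suffice to learn $m$ reflections in time polynomial in both $n$ and $m$, with no statistical model for $X$?
2. *Onset of hardness:* Is there a number of samples below which efficient learning becomes impossible?

For 1), we give an algorithm that works whenever $p>mn/(n-m)$ (Theorems 1 and 2). For 2), we show that this bound is the exact boundary of tractability for Diophantine instances, at every fixed ratio $n:p:m$ (Theorem 3).

Our algorithm splits a matrix into a rational part and a low-rank part. Related splittings assume that the first part is sparse [7], or that the second consists of many Gaussian samples [8]. The tool is LLL reduction [9]. Its use on planted problems goes back to Lagarias and Odlyzko [10], and it has been used to find a hidden discrete direction in Gaussian data [13, 14]. The idea of exposing a whole sublattice through a gap in vector lengths comes from Nguyen and Stern [11]; see also [12].

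The ratio $np/(n+p)$ also appears in Waldschmidt's rank bound for matrices of logarithms [15]. The effect of rational subspaces on Diophantine exponents, which underlies Lemma 5, is studied in general in [16]. Theorem 3 is modelled on the easy/hard threshold of Hardt and Moitra [17] for robust subspace recovery, although the reductions are unrelated.

## 2 Learning by lattice reduction

### 2.1 Problem statement and discussion

As in [1], let $\mathcal H_m$ be the set of products of at most $m$ Householder matrices. We write $\|\cdot\|$ for the Euclidean and operator norms, $F^+$ for the pseudoinverse, and $s_m(F)$ for the $m$-th largest singular value. The following form of the Cartan–Dieudonné argument (compare [18]) removes $V$ from the problem.

**Lemma 1.** *For $X,Y\in\mathbb R^{n\times p}$, there is $V\in\mathcal H_m$ with $Y=VX$ if and only if $Y^\top Y=X^\top X$ and $\operatorname{rank}(Y-X)\le m$.*

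*Proof.* Necessity follows from $\operatorname{rank}(V-I)\le m$. Conversely, suppose $u=(Y-X)a\ne0$, and let $H$ be the reflection along $u$. Since $\|Ya\|=\|Xa\|$, we have $HYa=Xa$. If $Yb=Xb$, then $u^\top Yb=a^\top Y^\top Yb-a^\top X^\top Xb=0$, so $HYb=Xb$. Thus $HY-X$ has a larger kernel than $Y-X$, and induction finishes the proof. ∎

In particular, $p\le m$ samples do not suffice, because every matrix with the same Gram matrix as $X$ then explains the data. Some assumption on $V$ is also needed, even for $m=1$. Indeed, if $V$ swaps two coordinates and $X$ is binary, then $Y=H(HY)$ is a binary factorization for every other swap $H$.

By Lemma 1, the task is to split $Y$ as $X+L$ with $L$ of rank at most $m$. The entries of $L$ may be as large as those of $X$, so rounding does not do this in general. We assume instead that the column and row spaces of $L$ stay away from short integer vectors.

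Let $\mathcal S\subset\mathbb R^d$ be an $m$-dimensional subspace with orthogonal projector $P$. For $T\ge1$, put

$$
|w|_{\mathcal S}=\|Pw+T(I-P)w\|,\qquad \rho_T(\mathcal S)=\min_{0\ne w\in\mathbb Z^d}|w|_{\mathcal S}.
$$

Note that $\|w\|\le|w|_{\mathcal S}\le T\|w\|$. Minkowski's theorem gives $\rho_T(\mathcal S)\le\sqrt d\,T^{1-m/d}$. We call $\mathcal S$ *$\kappa$-Diophantine at scale $T$* if

$$
\rho_T(\mathcal S)\ge T^{1-m/d}/\kappa .
$$

Throughout, we write

$$
\Delta=1-\frac mn-\frac mp ,
$$

so that $\Delta>0$ means $1/n+1/p<1/m$.

### 2.2 Main Results

The first result is deterministic and does not use orthogonality. The error $N$ includes rounding and may be adversarial.

**Theorem 1** (*Separation*). *Let $Y=X+L+N$ be a rational $n\times p$ matrix. Let $Q,T$ be positive integers and $B\ge1$, with $QX$ integral, $\|L\|\le B$ and $\|N\|\le1/T$. Let the subspaces $\mathcal U\subset\mathbb R^n$ and $\mathcal W\subset\mathbb R^p$ contain the columns and rows of $L$, respectively. If*

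$$
\rho_T(\mathcal U)\,\rho_T(\mathcal W)>9n\,2^{(n+p)/2}Q^2B^2\,T, \tag{1}
$$

*then Algorithm 1, given only $Y$ and $T$, returns $X$ in polynomial time. If both subspaces are $m$-dimensional and $\kappa$-Diophantine at scale $T$, then (1) follows from*

$$
T^{\Delta}>9n\,2^{(n+p)/2}(\kappa QB)^2. \tag{2}
$$

The second result applies this to slightly perturbed dictionaries. Fix arbitrary unit vectors $\bar u_1,\dots,\bar u_m\in\mathbb R^n$ and $0<\sigma\le1$. Let $u_i=\bar u_i+\sigma g_i$, with independent standard Gaussian vectors $g_i$. Let $V=H_1\cdots H_m$, where $H_i$ reflects along $u_i$.

**Theorem 2** (*Learning*). *There is an absolute constant $C$ with the following property. Fix an $n\times p$ matrix $X$, with $p\le n$, whose $p$ singular values lie in $[1/B,B]$ and for which $QX$ is integral. Let $0<\eta<1$ and $\Gamma=nQB/(\sigma\eta)$. Choose integers $q\le n$ and $T$ with*

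$$
\Delta_q:=1-\frac mq-\frac mp>0,\qquad T^{\Delta_q}\ge2^{q+p}\,\Gamma^{C}.
$$

*With probability at least $1-\eta$, the following holds for every rational $Y=VX+N$ with $\|N\|\le1/T$. Algorithm 2 returns $X$ exactly, together with a matrix $\hat V$ satisfying $\|\hat V-V\|\le\Gamma^C\|N\|$.*

The time to find $X$ is $n$ times a polynomial in $p$, $q$, $\log T$ and the bit length of an entry of $Y$. Since $\Delta_q\ge1/(pq)$, we may take $\log T$ polynomial in $p$, $q$ and $\log\Gamma$. Thus $\sigma$ and $\eta$ may be exponentially small. Every binary $X$ of rank $p$ is covered, with $Q=1$ and $B=(np)^{p/2}$, because $\det X^\top X\ge1$.

Three choices of parameters are of interest.

- With $q=n$, it suffices to have $p=m+1+\lfloor m^2/(n-m)\rfloor$ samples. This is at most $n$ for every $m<n/2$, and is $(1+o(1))m$ when $m=o(n)$.
- If $n>m(m+1)$, we may take $p=m+1$ and $q=m(m+1)+1$. The time is then $n\cdot\operatorname{poly}(m,\log\Gamma)$. For $m=1$, this replaces the exponential search of [1] by a nearly linear algorithm.
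- If $m=O(\log n)$ and $\Gamma$ is polynomial in $n$, then $p=q=3m$ tolerates adversarial noise of inverse polynomial size.

Dash and Siripuram show that real coefficients cannot be recovered in general [1, Theorem 4]. By Theorem 2, rational coefficients can be, even when their denominator is unknown.

### 2.3 Algorithm

An integer vector $c$ that is nearly orthogonal to the columns of $L$ satisfies $Y^\top c\approx X^\top c$. We therefore look for integer pairs $(c,d)$ with $Y^\top c\approx d$, and read off $X$ from them.

**Algorithm 1: Separating a rational matrix from a low-rank matrix**

*Input:* $Y\in\mathbb Q^{n\times p}$ and $T$. *Output:* $X$.

1. Compute an LLL-reduced basis $b_1,\dots,b_{n+p}$ of the lattice
$$\Lambda=\{(c,\;T(Y^\top c-d)):c\in\mathbb Z^n,\ d\in\mathbb Z^p\}.$$
2. Let $(c_j,d_j)$ be the integer pair that gives $b_j$.
3. Solve $X^\top c_j=d_j$, $j=1,\dots,n$, for $X$.

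**Algorithm 2: Learning a product of Householder matrices**

*Input:* $Y,m,q,T$. *Output:* $X,\hat V$.

1. Cover the rows by $\lceil n/q\rceil$ sets of size $q$.
2. Run Algorithm 1 on each set of rows, and assemble $X$.
3. Put $\hat L=Y-X$, and let $\hat F$ be a best rank-$m$ approximation of the $p\times p$ matrix $\hat L^\top X$.
4. Return $X$ and $\hat V=I+\hat L\hat F^+\hat L^\top$, in factored form.

### 2.4 Proof

We use the following published results.

- **(a)** [9] A reduced basis $b_1,\dots,b_d$ of a rational lattice of rank $d$ can be computed in polynomial time. If the lattice has $n$ independent vectors of length at most $r$, then $\|b_j\|\le2^{(d-1)/2}r$ for all $j\le n$.
- **(b)** [19] If the shortest nonzero vector of a full-rank lattice in $\mathbb R^n$ has length $\rho$, then the dual lattice has $n$ independent vectors of length at most $n/\rho$.
- **(c)** [20] If $\bar Z$ is a fixed $m\times m$ matrix and $G$ is standard Gaussian, then $\Pr[\|(\bar Z+\tau G)^{-1}\|\ge x]\le2.35\sqrt m/(x\tau)$.
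- **(d)** [22] If $F$ and $\hat F$ have the same rank, then $\|\hat F^+-F^+\|\le2\|F^+\|\,\|\hat F^+\|\,\|\hat F-F\|$.

#### 2.4.1 Proof of Theorem 1

Let $P$ project onto $\mathcal U$, and put $r_0=nT/\rho_T(\mathcal U)$. The lattice $(P+T(I-P))\mathbb Z^n$ has dual $(P+T^{-1}(I-P))\mathbb Z^n$. By (b), there are independent $v_1,\dots,v_n\in\mathbb Z^n$ with

$$
\|v_i\|\le r_0,\qquad T\|Pv_i\|\le r_0 .
$$

The integer pair $(Qv_i,QX^\top v_i)$ gives the vector $Q(v_i,\,T(L+N)^\top v_i)\in\Lambda$. Since $L^\top=L^\top P$, its length is at most $Q(B+2)r_0\le3QBr_0$. By (a), the vectors $b_1,\dots,b_n$ have length at most

$$
r=3\cdot2^{(n+p)/2}QB\,r_0 .
$$

Now let $(c,d)$ give any vector of $\Lambda$ of length at most $r$. The vector $e=Q(d-X^\top c)$ is integral, and

$$
e/Q=L^\top c+N^\top c-(Y^\top c-d).
$$

The first term lies in $\mathcal W$ and has length at most $Br$. Each of the other two has length at most $r/T$. Hence $|e|_{\mathcal W}\le3QBr$, which is less than $\rho_T(\mathcal W)$ by (1). Therefore $e=0$.

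It follows that $d_j=X^\top c_j$ for $j\le n$. Each of these $b_j$ is then the image of $c_j$ under one fixed linear map. So the $c_j$ are independent, and Step 3 returns $X$.

Finally, in the Diophantine case the left side of (1) is at least $T^{1+\Delta}/\kappa^2$, which gives (2). ∎

#### 2.4.2 Proof of Theorem 2

We first show that perturbed subspaces are Diophantine, by the usual first-moment argument of metric Diophantine approximation.

**Lemma 2.** *Let $\mathcal S=\{(s,As):s\in\mathbb R^m\}\subset\mathbb R^d$, where $\|A\|\le a$, $a\ge1$ and $\kappa>2a$. Put $r=T^{1-m/d}/\kappa$ and $\delta=2ar/T$. If $\mathcal S$ is not $\kappa$-Diophantine at scale $T$, then there is a nonzero $s\in\mathbb Z^m$ with $\|s\|\le r$ such that every entry of $As$ is within $\delta$ of an integer.*

*Proof.* Take a nonzero integer vector $w=(s,s')$ with $|w|_{\mathcal S}<r$. Then $\|s\|\le r$, and $w$ is within $r/T$ of $\mathcal S$. The matrix $(-A\ \ I)$ vanishes on $\mathcal S$ and has norm at most $2a$, so $\|s'-As\|\le\delta$. Since $\delta<1$, having $s=0$ would force $w=0$. ∎

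There are at most $(3r)^m$ candidates for $s$. We will also use the identity $r^m(r/T)^{d-m}=\kappa^{-d}$.

**Lemma 3.** *Let $d>m$, and let $Z\in\mathbb R^{d\times m}$ have independent Gaussian columns, with arbitrary means and with covariances at least $\tau^2I$. Let $\beta\ge\tau$, $0<\eta<1$ and $\kappa=24\sqrt m\,(\beta/(\tau\eta))^2$. Outside an event of probability $2\eta$, the bound $\|Z\|\le\beta$ implies that $s_m(Z)\ge\tau\eta/(3\sqrt m)$ and that the column space of $Z$ is $\kappa$-Diophantine at scale $T$.*

*Proof.* Write $Z=\bar Z+\tau G$, with $G$ standard Gaussian and independent of $\bar Z$, and condition on $\bar Z$. Let $Z_1$ consist of the first $m$ rows of $Z$, and $Z_2$ of the rest.

By (c), $\|Z_1^{-1}\|\le3\sqrt m/(\tau\eta)$ outside an event of probability $\eta$. This gives the bound on $s_m(Z)$. If also $\|Z\|\le\beta$, the column space is the graph of $A=Z_2Z_1^{-1}$, and $\|A\|\le a:=3\sqrt m\,\beta/(\tau\eta)$.

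Condition on any invertible $Z_1$ with $\|Z_1\|\le\beta$. For a nonzero integer vector $s$, the entries of $As$ are independent Gaussians with standard deviation $\tau\|Z_1^{-1}s\|\ge\tau/\beta$. The sum of a unimodal density over integer translates is at most its integral plus its maximum. So each entry has density at most $2\beta/\tau$ modulo one. The probability that some $s$ satisfies the conclusion of Lemma 2 is therefore at most

$$
(3r)^m\left(\frac{4\beta\delta}{\tau}\right)^{d-m}\le\left(\frac{8a\beta}{\tau\kappa}\right)^d=\eta^d\le\eta. \qquad ∎
$$

Let $U=(u_1,\dots,u_m)$ and $W=X^\top U$. Let $R$ be the upper triangular matrix with $R+R^\top=U^\top U$. The compact representation of a Householder product [21], which is checked by induction on $m$, gives

$$
V=I-UR^{-1}U^\top,\qquad L:=(V-I)X=-UR^{-1}W^\top. \tag{3}
$$

For a set $S$ of rows, the columns of $L_S$ thus lie in the column space of $U_S$, and its rows lie in the column space of $W$. Also $\|L_S\|\le2B$.

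Since $\mathbb E\|U\|_F^2\le2n^2$, we have $\|U\|_F\le2n/\sqrt\eta$ with probability at least $1-\eta/2$. Apply Lemma 3 to $W$ and to each $U_S$ used by the algorithm, with $\tau=\sigma/B$, $\beta=2nB/\sqrt\eta$, and $\eta/(4n)$ in place of $\eta$. There are at most $n$ such matrices. By a union bound, with probability at least $1-\eta$ all their column spaces are $\Gamma^{O(1)}$-Diophantine at scale $T$, and $s_m(W)\ge\Gamma^{-O(1)}$.

For large enough $C$, condition (2) now holds for every $q\times p$ block. Theorem 1 shows that Step 2 returns $X$.

It remains to recover $V$. Put $F=L^\top X=-WR^{-\top}W^\top$. Since $W$ has full column rank, $F^+=-(W^+)^\top R^\top W^+$. Together with (3), this gives

$$
V=I+LF^+L^\top .
$$

Moreover, $s_m(F)\ge s_m(W)^2/\|R\|\ge\Gamma^{-O(1)}$, since $\|R\|\le\|U\|_F^2$. We have $\hat L=L+N$, and hence $\|\hat F-F\|\le2B\|N\|$. Since $\|N\|\le\Gamma^{-C}$, this is at most $s_m(F)/2$ for large $C$. So $\hat F$ has rank $m$, with $\|\hat F^+\|\le2\|F^+\|$. Now (d) gives $\|\hat V-V\|\le\Gamma^{O(1)}\|N\|$. ∎

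### 2.5 Illustration of the threshold

Take $m=1$ and $p=2$. For $n=3$ we have $\Delta=1/6$. The pairs with $d=X^\top c$ give three independent vectors of $\Lambda$ of length about $T^{1/3}$. All other vectors have length at least about $T^{1/2}$, and LLL detects this gap.

For $n=2$ we have $\Delta=0$. Let

$$
X=\begin{pmatrix}a&b\\ b&-a\end{pmatrix},\qquad D=a^2+b^2,
$$

and let $H$ be a uniformly random reflection. Then $Y=HX$ is $\sqrt D$ times a uniformly random rotation, so the data reveal only $D$. Finding any integer coefficient matrix means writing $D$ as a sum of two squares. No polynomial-time method for this is known without the factorization of $D$.

## 3 Hardness from the threshold onwards

Fix integers $1\le m_0<p_0\le n_0$ and $c\ge2$. Consider sizes $(n,p,m)=t(n_0,p_0,m_0)$, all of which have the same $\Delta$, and the following problem.

*Input:* a rational $n\times p$ matrix $Y$, given exactly.

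*Promise:* $Y=VX$, with $V\in\mathcal H_m$ and $X\in\{-5,\dots,5\}^{n\times p}$ of rank $p$. The column and row spaces of $Y-X$ are $m$-dimensional and $n$-Diophantine at scale $T=2^{n^c}$.

*Task:* find any integer matrix $X'$ such that $Y=V'X'$ for some $V'\in\mathcal H_m$.

**Theorem 3** (*Sharp threshold*). *If $\Delta>0$, this problem can be solved in polynomial time. If $\Delta\le0$, it has no randomized polynomial-time algorithm unless $\mathrm{NP}=\mathrm{RP}$.*

For the first statement, apply Theorem 1 with $Q=1$, $B=10n$ and $\kappa=n$. Condition (2) holds for all large $n$, and the remaining sizes are handled by exhaustive search.

For the second, we build a data block with two valid coefficient matrices. A direct sum of $t$ blocks has $2^t$ of them. After a change of coordinates, the integral ones correspond to satisfying assignments.

### 3.1 An ambiguous block

Multiplying $(n_0,p_0,m_0)$ by 10, we may assume that all three are even and that $k:=p_0-m_0\ge10$. From $\Delta\le0$ and $p_0\le n_0$ we get $2k\le p_0$.

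Let $J$ be the $n_0\times p_0$ matrix that identifies $\mathbb R^{p_0}$ with the first $p_0$ coordinates of $\mathbb R^{n_0}$. For $\theta=(g,h)$ in the connected group $\mathcal G=SO(p_0)\times SO(n_0-2k)$, put

$$
\Phi(\theta)=(g\oplus I_{n_0-p_0})\,(I_k\oplus-I_k\oplus h)\,Jg^\top .
$$

Let $K_+$ and $K_-$ be the spans of the first $k$ and the next $k$ columns of $g$. Then $\Phi^\top\Phi=I$, and $\Phi=\pm J$ on $K_\pm$. Hence $\Phi-J$ and $\Phi+J$ both have rank at most $m_0$.

For $\theta_1,\dots,\theta_t\in\mathcal G$ and $\epsilon\in\{\pm1\}^t$, write

$$
\Psi=\Phi(\theta_1)\oplus\dots\oplus\Phi(\theta_t),\qquad J_\epsilon=\epsilon_1J\oplus\dots\oplus\epsilon_tJ .
$$

Thus $\operatorname{rank}(\Psi-J_\epsilon)\le m$ for every $\epsilon$. The next lemma shows that no other coefficient matrix works for all values of the parameters.

**Lemma 4.** *If $X^\top X=I$ and $\operatorname{rank}(\Psi-X)\le m$ on all of $\mathcal G^t$, then $X=J_\epsilon$ for some $\epsilon$.*

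*Proof.* Put $L=\Psi-X$. For $\theta=(g,h)$, let $h_0$ be the leading square block of $h$ of order $p_0-2k$. Let $\Omega\subset\mathcal G^t$ be the set where $L$ has its maximal rank and none of the $t$ blocks $h_0$ has eigenvalue $\pm1$. The second condition holds when each $h$ is a direct sum of quarter turns. By analyticity, $\Omega$ is open and dense.

Fix a point of $\Omega$ and vectors $z,z'\in\ker L$. Then

$$
L^\top\Psi z'=z'-X^\top Xz'=0 .
$$

The rank of $L$ is locally constant, so $z$ extends smoothly to a kernel vector along any smooth curve through the point. Differentiating gives $\dot\Psi z+L\dot z=0$, and hence $z'^\top\Psi^\top\dot\Psi z=0$. Varying only $\theta_i$, we obtain

$$
z_i'^\top\,\Phi^\top\dot\Phi\,z_i=0, \tag{4}
$$

where $z_i,z_i'\in\mathbb R^{p_0}$ are the $i$-th components.

We compute $\Phi^\top\dot\Phi$ in the basis formed by the columns of $g$, split into blocks $+,-,0$ of sizes $k,k,p_0-2k$. For skew $S$, the curve $ge^{\tau S}$ gives

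$$
\Phi^\top\dot\Phi=E^\top SE-S,\qquad E=I_k\oplus-I_k\oplus h_0 .
$$

Its $(+,-)$, $(+,0)$ and $(-,0)$ blocks are $-2S_{+-}$, $S_{+0}(h_0-I)$ and $-S_{-0}(h_0+I)$. These can be prescribed freely, and its $(+,+)$ and $(-,-)$ blocks vanish. The curves $he^{\tau S'}$, with $S'$ skew, give an arbitrary skew $(0,0)$ block and nothing else.

By (4), the skew matrix $z_i'z_i^\top-z_iz_i'^\top$ is therefore supported on the $(+,+)$ and $(-,-)$ blocks. If $z_i,z_i'$ are independent, this matrix has rank two. A nonzero skew block has rank at least two, so only one of the blocks is nonzero. Then $z_i$ and $z_i'$ both lie in $K_+$ or both lie in $K_-$.

It follows that the projection of $\ker L$ to the $i$-th component has dimension at most one, or is contained in $K_+(\theta_i)$ or in $K_-(\theta_i)$. But $\dim\ker L\ge p-m=tk$, and $k\ge2$. So $\ker L=\bigoplus_iK_{\epsilon_i}(\theta_i)$ for some $\epsilon$, and $X=J_\epsilon$ on this subspace.

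For fixed $\epsilon$, the equality of $X$ and $J_\epsilon$ on $\bigoplus_iK_{\epsilon_i}(\theta_i)$ is an analytic condition on $\mathcal G^t$. Finitely many such conditions cover $\Omega$, so one of them holds identically. As the parameters vary, these subspaces span $\mathbb R^p$. Hence $X=J_\epsilon$. ∎

We parametrize a dense open part of $\mathcal G$ by the Cayley map $S\mapsto(I-S)(I+S)^{-1}$ in each factor, and call the coordinates $\xi$. The entries of $\Phi$ are rational functions of $\xi$, with rational coefficients and no real poles.

Let $\mathcal U_\pm$ and $\mathcal W_\pm$ be the column and row spaces of $\Phi\mp J$. The threshold enters through the next lemma.

**Lemma 5.** *Suppose $\Delta\le0$. There are a cube $\Xi$ with rational vertices and a constant $C_0$, depending only on $(n_0,p_0,m_0)$, with the following property. Let $\kappa\ge C_0$ and $2^b\ge T$. Divide each side of $\Xi$ into $2^b$ equal parts, and let $\xi$ be the lower corner of a uniformly random cell. Then $\mathcal U_\pm$ and $\mathcal W_\pm$ have dimension $m_0$. With probability at least $1-C_0\kappa^{-p_0}$, all four are $\kappa$-Diophantine at scale $T$.*

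*Proof.* We write each subspace as a graph $\{(s,As)\}$ over $m_0$ fixed coordinates, and identify the linear space over which $A$ ranges.

For $\mathcal W_\pm$, which equals $K_\pm^\perp$ when it has dimension $m_0$, there is no restriction on $A$.

The space $\mathcal U_+$ contains $K_-$, so it meets $\mathbb R^{p_0}$ in dimension at least $k$. If $2m_0\ge n_0$, every $m_0$-dimensional subspace does so, and we allow all $A$. If $2m_0<n_0$, split the first $p_0$ coordinates as $(s_1,s_1')$, of sizes $k$ and $m_0$. Split the others as $(s_2,s_2')$, of sizes $m_0-k$ and $n_0-2m_0$. A graph over $s=(s_1,s_2)$ meets $\mathbb R^{p_0}$ in dimension $k$ exactly when it has the form

$$
s_1'=A_{11}s_1+A_{12}s_2,\qquad s_2'=A_{22}s_2 . \tag{5}
$$

In this case we allow the matrices $A$ of the form (5).

Almost every allowed graph $\mathcal U$ occurs as $\mathcal U_+$. To see this, let $P$ project onto $\mathcal U$, and note that $\operatorname{rank}(PJ)=m_0$ for almost every allowed $A$. Take $K_+=\mathcal U^\perp\cap\mathbb R^{p_0}$ and a $k$-dimensional $K_-\subset\mathcal U\cap\mathbb R^{p_0}$. The matrix $I-2P$ is $\pm I$ on $K_\pm$, and has determinant $(-1)^{m_0-k}=1$ on $(K_+\oplus K_-)^\perp$. So $(I-2P)J=\Phi(\theta)$ for some $\theta$, and $\Phi-J=-2PJ$ has column space $\mathcal U$.

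The same holds for $\mathcal U_-$, because the family is closed under $\Phi\mapsto-\Phi$: swap $K_+$ with $K_-$ and negate $h$.

By Sard's theorem, each of the four rational maps $\xi\mapsto A$ is a submersion into its allowed linear space at some point, and hence on a dense open set. Choose a closed cube $\Xi$ on which all four subspaces have dimension $m_0$ and all four maps are submersions.

For $\xi$ uniform in $\Xi$, each $A$ has bounded norm and bounded density. Its law is thus at most a constant times the law in which its free entries are independent and uniform on $[-a,a]$, for some integer $a$. Under the latter law, for an integer vector $s$, the entries of $As$ are independent. Each of them is uniform modulo one, unless it vanishes identically.

Now apply Lemma 2, with $d=n_0$ or $d=p_0$. Rounding $\xi$ to the corner of its cell changes $As$ by $O(2^{-b}r)=O(r/T)$, which only multiplies $\delta$ by a constant. The vectors $s$ for which no entry of $As$ vanishes identically contribute probability

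$$
O\big(r^{m_0}(r/T)^{d-m_0}\big)=O(\kappa^{-d}).
$$

The only other vectors are those with $s_2=0$ in (5). There are $O(r^k)$ of them, and each has $m_0$ uniform entries. Since $r=T^{1-m_0/n_0}/\kappa$ in this case, they contribute

$$
O\big(r^{k}(r/T)^{m_0}\big)=O\big(\kappa^{-p_0}T^{p_0\Delta}\big).
$$

This is $O(\kappa^{-p_0})$ because $\Delta\le0$. ∎

### 3.2 Proof of Theorem 3

Assume $\Delta\le0$.

*The source problem.* We reduce from the solvability, in signs $\epsilon\in\{\pm1\}^t$, of a system of equations

$$
\epsilon_{i_1}+\epsilon_{i_2}+\epsilon_{i_3}+\epsilon_{i_4}=0 . \tag{6}
$$

Indices may repeat, and each variable occurs at most five times in total.

This problem is NP-hard. Start from monotone one-in-three satisfiability [23], and add one common variable, standing for "true", to every clause. Then replace each variable by a chain of copies linked by equations $v_j+v_j+v_{j+1}+v_{j+1}=0$. Use a different odd-numbered copy for each original occurrence. By adding unused variables, we may assume that $t$ is large.

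*The instance.* View $\mathbb R^p$ as $t$ blocks of $p_0$ coordinates, and as a coordinate subspace of $\mathbb R^n$ through $J\oplus\dots\oplus J$. Give each equation (6) four main coordinates, in blocks $i_1,\dots,i_4$, and one spare coordinate in block $i_1$. Since $p_0\ge10$, all the assigned coordinates can be distinct. Define two matrices.

- The $p\times p$ matrix $M$ has $j$-th column $5e_j$, unless $j$ is the first main coordinate of an equation. In that case the column is the indicator vector of the four main coordinates of that equation.
- The orthogonal $n\times n$ matrix $O$ acts as $I-\frac25\mathbf 1\mathbf 1^\top$ on the five coordinates of each equation, and as the identity elsewhere.

Both $5O$ and $5M^{-1}$ are integer matrices of norm at most 6. Draw $\theta_1,\dots,\theta_t$ independently as in Lemma 5, with $b=n^{c+1}$, and output

$$
Y=O\Psi M .
$$

This matrix is rational and is computed in polynomial time.

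Put $X_\epsilon=OJ_\epsilon M$. The columns of $X_\epsilon$ that come from $5e_j$ are always integral. The column belonging to an equation is an integer vector minus $\frac25(\epsilon_{i_1}+\dots+\epsilon_{i_4})\mathbf 1$ on its five coordinates. The sum lies in $\{0,\pm2,\pm4\}$. Hence $X_\epsilon$ is integral exactly when $\epsilon$ solves the system.

*A solvable system satisfies the promise.* Let $\epsilon$ be a solution. Then $X_\epsilon^\top X_\epsilon=M^\top M=Y^\top Y$, so $X_\epsilon$ has rank $p$ and entries of size at most 5. The matrix $Y-X_\epsilon=O(\Psi-J_\epsilon)M$ has rank $m$. By Lemma 1, $Y=VX_\epsilon$ for some $V\in\mathcal H_m$.

The column and row spaces of $Y-X_\epsilon$ are

$$
O\bigoplus_i\mathcal U_{\epsilon_i}(\theta_i)\qquad\text{and}\qquad M^\top\bigoplus_i\mathcal W_{\epsilon_i}(\theta_i).
$$

By Lemma 5, with probability $1-o(1)$ all the summands are $(n/10)$-Diophantine at scale $T$. So are the two direct sums, since $\rho_T$ of a direct sum is the minimum over its summands.

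For an invertible integer matrix $F$ and a subspace $\mathcal S$ with projector $P$, we have

$$
|Fw|_{F\mathcal S}\le\|F\|\big(\|Pw\|+T\|(I-P)w\|\big)\le\sqrt2\,\|F\|\,|w|_{\mathcal S}.
$$

Thus $\rho_T(\mathcal S)\ge\rho_T(F\mathcal S)/(\sqrt2\|F\|)$. Taking $F=5O^\top$ and $F=5M^{-\top}$ shows that the column and row spaces of $Y-X_\epsilon$ are $n$-Diophantine.

*Every valid output solves the system.* A valid output $X'$ has $X'^\top X'=M^\top M$. This leaves at most $11^{np}$ integer candidates, and the list does not depend on the $\theta_i$.

Fix a candidate that is not of the form $X_\epsilon$. By Lemma 4, some minor of order $m+1$ of $\Psi-O^\top X'M^{-1}$ is a nonzero rational function of the Cayley coordinates. Its numerator has degree $O(n)$. By the Schwartz–Zippel lemma [24], it vanishes at our random grid point with probability $O(n2^{-b})$. If it does not vanish, Lemma 1 rules out $X'$.

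Since $b\ge n^3$, a union bound shows that, with probability $1-o(1)$, every valid output equals some $X_\epsilon$. As the output is integral, this $\epsilon$ solves (6).

To decide the system, run the supposed algorithm on $Y$ within its time bound, read off $\epsilon$, and check (6). This never accepts an unsolvable system, and accepts a solvable one with constant probability. Hence $\mathrm{NP}=\mathrm{RP}$. ∎

## 4 Discussion and Future Work

Restricting the learner to polynomial time does produce a lower bound on the number of samples, as [1] anticipated. For Diophantine instances the boundary is $p=mn/(n-m)$. When $m=o(n)$, this exceeds the trivial lower bound $m$ only by a lower-order term.

The Diophantine promise cannot be dropped from the positive result. Apart from Lemma 5, the reduction needs only $p_0\le2m_0$, and it works with any cube $\Xi$. Without the promise, the problem is therefore hard in that whole range, however large $n/m$ is.

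Theorem 3 concerns worst-case Diophantine instances with coefficients in $\{-5,\dots,5\}$. It does not prove hardness for binary coefficients, or for the randomly perturbed dictionaries of Theorem 2. Both cases remain open when $m<p\le mn/(n-m)$. It is also open whether the noise tolerance, which is exponentially small in $m$, can be made inverse polynomial for large $m$.

Finally, [1] proposes the more flexible building blocks $z_1I-z_2uu^\top$. A product of $m$ of these is $zI$ plus a matrix of rank at most $m$, so Theorem 1 applies to $Y/z$ when $z\ne0$ is known. Finding the threshold for unknown $z$ is a natural next step.

## References

[1] A. Dash and A. Siripuram. Exploring the limitations of structured orthogonal dictionary learning. arXiv:2501.15094.

[2] A. Dash and A. Siripuram. Efficient matrix factorization via Householder reflections. arXiv:2405.07649.

[3] A. Dash and A. Siripuram. Fast structured orthogonal dictionary learning using Householder reflections. arXiv:2409.09138.

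[4] C. Rusu, N. González-Prelcic and R. W. Heath. Fast orthonormal sparsifying transforms based on Householder reflectors. *IEEE Trans. Signal Process.* 64, 2016.

[5] D. Spielman, H. Wang and J. Wright. Exact recovery of sparsely-used dictionaries. *COLT*, 2012.

[6] Y. Zhai, Z. Yang, Z. Liao, J. Wright and Y. Ma. Complete dictionary learning via $\ell^4$-norm maximization over the orthogonal group. *JMLR* 21, 2020.

[7] V. Chandrasekaran, S. Sanghavi, P. Parrilo and A. Willsky. Rank-sparsity incoherence for matrix decomposition. *SIAM J. Optim.* 21, 2011.

[8] E. Romanov and O. Ordentlich. Blind unwrapping of modulo reduced Gaussian vectors: recovering MSBs from LSBs. arXiv:1901.10396.

[9] A. K. Lenstra, H. W. Lenstra and L. Lovász. Factoring polynomials with rational coefficients. *Math. Ann.* 261, 1982.

[10] J. Lagarias and A. Odlyzko. Solving low-density subset sum problems. *J. ACM* 32, 1985.

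[11] P. Nguyen and J. Stern. The hardness of the hidden subset sum problem and its cryptographic implications. *CRYPTO*, 1999.

[12] L. Notarnicola and G. Wiese. The hidden lattice problem. IACR ePrint 2021/1491.

[13] I. Zadik, M. J. Song, A. Wein and J. Bruna. Lattice-based methods surpass sum-of-squares in clustering. *COLT*, 2022.

[14] I. Diakonikolas and D. Kane. Non-Gaussian component analysis via lattice basis reduction. *COLT*, 2022.

[15] M. Waldschmidt. Transcendance et exponentielles en plusieurs variables. *Invent. Math.* 63, 1981.

[16] M. Aka, E. Breuillard, L. Rosenzweig and N. de Saxcé. Diophantine approximation on matrices and Lie groups. *Geom. Funct. Anal.* 28, 2018.

[17] M. Hardt and A. Moitra. Algorithms and hardness for robust subspace recovery. *COLT*, 2013.

[18] F. Uhlig. Constructive ways for generating (generalized) real orthogonal matrices as products of (generalized) symmetries. *Linear Algebra Appl.* 332–334, 2001.

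[19] W. Banaszczyk. New bounds in some transference theorems in the geometry of numbers. *Math. Ann.* 296, 1993.

[20] A. Sankar, D. Spielman and S.-H. Teng. Smoothed analysis of the condition numbers and growth factors of matrices. *SIAM J. Matrix Anal. Appl.* 28, 2006.

[21] C. Puglisi. Modification of the Householder method based on the compact WY representation. *SIAM J. Sci. Stat. Comput.* 13, 1992.

[22] P.-Å. Wedin. Perturbation theory for pseudo-inverses. *BIT* 13, 1973.

[23] T. Schaefer. The complexity of satisfiability problems. *STOC*, 1978.

[24] J. T. Schwartz. Fast probabilistic algorithms for verification of polynomial identities. *J. ACM* 27, 1980.
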